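# Counting Semantic Tokens from a Boundary Length View

Claude

*Autonomous unpublished manuscript*

## Abstract

Semantic Token ViT (STViT) replaces image tokens by a few semantic tokens, which are initialized by spatial pooling and moved to cluster centers by attention. Its analysis assumes that the initialization already favors the centers. This leaves open (i) how many tokens can guarantee such an initialization, and (ii) how much learned pooling can gain over window averages.

We study both questions in a worst-case model. The unit square is divided into $K$ regions carrying unknown, separated unit centers. The boundaries have horizontal plus vertical length at most $L$, and the token generator is any continuous map. Put $g(L)=\lfloor(\lfloor L\rfloor+2)^2/4\rfloor$, and let the feature dimension be at least $g(L)+K$. For every $K\ge2$, **exactly $g(L)$ tokens** are needed to guarantee that some token selects a center. For two clusters of equal area, selecting both takes $g(L)$ or $g(L)+1$ tokens.

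For $K$ clusters of equal area, each with boundary at most $2L/K$, and centers with inner products in $[-1/3,1/3]$, averaging over $2g(L)$ diamond windows selects every center. For fixed even $K$, this is asymptotically within a factor of two of every continuous generator. The lower bounds hold at every resolution, while our optimal generator needs a sufficiently fine token grid.

## 1. Introduction

STViT, proposed by Chang et al. [1], pools an image into a small grid of queries and lets each query attend to the image tokens. Its supporting theorem concerns $K$ Gaussian clusters of equal size. It starts from $K$ queries, each of which prefers its own center by a gap $\Delta>0$. Spatial pooling is meant to supply that gap and to keep the semantic tokens from collapsing together.

Whether pooling succeeds depends on where the clusters lie. A window that is split evenly between two clusters has no gap. The authors of [1] compare overlapping, multi-scale and learned pooling, and find only small differences. This suggests a question: *given the complexity of the regions in an image, how many semantic tokens does the best possible pooling need?*

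We measure complexity by boundary length, and our answer rests on two observations. (i) Two clusters can exchange both their regions and their centers along a continuous family of images. A continuous generator must become undecided somewhere in such a family. A wall of $a+1$ by $b+1$ bricks gives a family with $(a+1)(b+1)-1$ parameters at boundary length only $a+b$. (ii) No family does better. If the rows of an image change by less than one full width in total across a horizontal band, then some column keeps its label through that band. Reading these columns compresses any layout to the labels of a brick wall.

The second observation gives a generator, which we call *witness pooling*. Its token count matches the lower bound from the first observation exactly, for the task of selecting at least one center. The count does not depend on the number of clusters.

We then turn to selecting every center, for clusters of equal area and evenly bounded perimeter. For two clusters we determine the count to within one token. It is about $L^2/4$, whereas the square windows of STViT need about $L^2$. For any fixed even number of clusters, no continuous generator improves on square windows by more than a factor of $4+o(1)$. If the centers are nearly orthogonal, diamond windows already gain a factor of $2-o(1)$. All lower bounds assume a large enough feature dimension.

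## 2. Related work

**Token sparsification.** STViT [1], Perceiver [2] and token merging [3] form a short list of tokens from a long one. Gabet, Boursier and Boyer [4] analyze attention on Gaussian mixtures, including the convergence of a query to a cluster. We know of no earlier token count in terms of the geometry of the regions.

**Continuity obstructions.** The responsibility problem [5, 6] says that a continuous map cannot in general list an unordered set using one output per element. Related topological arguments limit canonicalization [7] and invariant embeddings [8]. Our generators see token positions and may have spare outputs, so those results do not give the count.

**Widths.** The closest mathematics is the theory of $p$-widths of Gromov and Guth [9], which asks how long a boundary must become in a topologically nontrivial family of regions. The widths obey a Weyl law [10], also for anisotropic area [11]. Chodosh and Mantoulidis [12] computed them for the round sphere. Chodosh and Cholsaipant [13] computed the first few for the Euclidean square, and Sun [14] treats flat tori and their finite quotients.

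Those exact results concern two labels and Riemannian length. We need horizontal plus vertical length, any number of labels, and an actual map out of the space of layouts, since that map is the generator. Theorem 1 supplies these by an elementary argument and is, to our knowledge, new.

**Borrowed ideas.** The brick family iterates the parametrization of Hobby and Rice [15], as in nested necklace cuts [16]. Labeling a sign pattern by its alternation number and its first sign comes from combinatorial proofs of Kneser-type theorems [17, 18].

## 3. Method

Section 3.1 sets up the model. Section 3.2 constructs witness pooling, and Section 3.3 gives the generators that select every center. Proofs are in the Appendix.

### 3.1. Images and generators

**Layouts.** A layout is a measurable map $z:Q=[0,1]^2\to[K]$, where $K\ge2$. Its clusters are $A_k=z^{-1}(k)$, and some may be empty. Let $V_x(z)$ be the average number of label changes along a horizontal line, ignoring null sets. Define $V_y(z)$ in the same way for vertical lines. The boundary length is
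$$V(z)=V_x(z)+V_y(z).$$
A boundary segment with displacement $(s,t)$ contributes $|s|+|t|$, and the image frame is not counted. For a set $A$, we write $V(A)$ for the boundary length of its indicator. Thus $V(z)=\frac12\sum_kV(A_k)$.

The space $\mathcal Z_L=\{z:V(z)\le L\}$ is compact under convergence in measure, by BV compactness [19]. Throughout,
$$n=\lfloor L\rfloor,\qquad g=g(L)=\max_{a+b=n}(a+1)(b+1)=\left\lfloor\frac{(n+2)^2}{4}\right\rfloor,$$
where $a,b$ are nonnegative integers.

**Images.** Fix $\gamma\in[0,1)$. The centers are unknown unit vectors $\mu_1,\dots,\mu_K\in\mathbb R^d$ with $|\langle\mu_j,\mu_k\rangle|\le\gamma$ for $j\ne k$. The image is the token field $X(p)=\mu_{z(p)}$, $p\in Q$.

**Generators.** A generator with $M$ tokens is a continuous map
$$F:L^2(Q;\mathbb R^d)\to(\mathbb R^d)^M.$$
This includes patch averaging at any resolution, followed by any finite stack of convolutions, positional encodings, softmax attention layers and continuous activations.

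**Selection.** A token $P$ *selects* cluster $k$ if $|A_k|>0$ and
$$\Delta_k(P):=\min_{j\ne k}\langle P,\mu_k-\mu_j\rangle>0.$$
This is the gap assumed in [1]. Attention with query $P$ and inverse temperature $\lambda$ returns
$$\operatorname{Att}_\lambda(P)=\frac{\sum_j|A_j|e^{\lambda\langle P,\mu_j\rangle}\mu_j}{\sum_j|A_j|e^{\lambda\langle P,\mu_j\rangle}},$$
which is within $2e^{-\lambda\Delta_k(P)}/|A_k|$ of the selected center. Conversely, a vector strictly closer to $\mu_k$ than to every other center has positive gap. Our lower bounds therefore apply to the final semantic tokens as well as to their initialization.

### 3.2. Witness pooling

**Overall structure.** Let $E$ be the set of nonnegative $g\times K$ matrices whose entries sum to one and which have at most one nonzero entry in each row. Such a matrix assigns a weight and a cluster to each token. Topologically, $E$ is the $g$-fold join of $K$ points.

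**Theorem 1.** *For all $K\ge2$ and $L\ge0$, there are continuous maps*
$$B:E\to\mathcal Z_L,\qquad \Phi:\mathcal Z_L\to E$$
*that commute with all permutations of the $K$ labels. Moreover, $\Phi_{mk}(z)>0$ implies $|A_k|>0$.*

The map $B$ builds a brick wall (Appendix A.1). We now define $\Phi$, using the constants
$$\eta=\frac{n+1-L}{2n+3},\qquad \epsilon=\frac{\eta}{2n+2},\qquad \delta=\frac{\epsilon\eta^2}{8},$$
and an integer $J>L/\delta+L^2/(\delta\eta)$.

**Row statistics.** Divide $Q$ into $J\times J$ cells. Let $\theta_{ij}$ be the probability vector of label fractions in column $i$ and row $j$. Write $\|\cdot\|$ for half the $\ell_1$ norm, and let $\iota_{ij}=1-\max_k\theta_{ijk}$ be the impurity of a cell. Set
$$h_j=\sum_{i<J}\|\theta_{i+1,j}-\theta_{ij}\|,\qquad \iota_j=\frac1J\sum_i\iota_{ij},\qquad \ell_j=\frac1J\sum_{j'<j}\sum_i\|\theta_{i,j'+1}-\theta_{ij'}\|.$$
These are the horizontal variation of row $j$, its mean impurity, and the vertical variation accumulated below it.

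**Bands.** Rows are grouped by $\ell_j$ instead of by height. For $b=0,\dots,n$, let
$$I_b=\Big(b(1-2\eta)-\tfrac\eta2,\ (b+1)(1-2\eta)+\tfrac\eta2\Big).$$
These open intervals have length $1-\eta$ and cover $[0,L]$. The weight of row $j$ in band $b$ is
$$\alpha_{jb}=\operatorname{dist}(\ell_j,\mathbb R\setminus I_b)\,(\delta-\iota_j)_+\sum_{a=0}^n(L+2\eta-\ell_J-a)_+\,(a+1-\eta-h_j)_+ .\tag{1}$$
A row thus receives weight only if it is nearly pure and fits the horizontal budget left over by the vertical variation.

**Witnesses.** The strength of label $k$ in column $i$ of band $b$ is
$$s_{bik}=\Big(\sum_j\alpha_{jb}\,(\theta_{ijk}-1+\epsilon)\Big)_+ .\tag{2}$$
Since $\epsilon<1/2$, at most one label has positive strength for each $(b,i)$.

**Token assignment.** For a threshold $t\ge0$, keep the triples $(b,i,k)$ with $s_{bik}>t$. In each band, read their labels from left to right and merge consecutive repetitions. This gives one word per band, possibly empty. Let $r(t)$ be the total length of these words, and let $c(t)$ be the first letter of the first nonempty word. Define
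$$\Phi_{mk}(z)=\frac{\big|\{t\ge0:\ r(t)=m,\ c(t)=k\}\big|}{\max_{b,i,k'}s_{bik'}},\qquad P_m=\sum_k\Phi_{mk}(z)\mu_k,\tag{3}$$
for $m=1,\dots,g$. Although (3) mentions labels, $P_m$ is a continuous function of the image alone (Appendix A.3).

### 3.3. Selecting every center

**Two clusters.** Put $\varphi_m=\Phi_{m1}-\Phi_{m2}$ for $m\le g$, and $\varphi_{g+1}=-\sum_{m\le g}\varphi_m$. Use the $g+1$ queries
$$P_m=\varphi_m(\mu_1-\mu_2).\tag{4}$$

**Fixed windows.** Let $q=n+1$. *Square pooling* averages $X$ over each window of the $q\times q$ grid. *Diamond pooling* averages it over the sets
$$\{(x,y)\in Q:\ |x-i/q|+|y-j/q|<1/q\},\qquad 0\le i,j\le q,\quad i+j\text{ odd}.$$
These tile $Q$ up to a null set, and there are $\lfloor(q+1)^2/2\rfloor=2g$ of them.

## 4. Results

### 4.1. Selecting one center

**Settings.** Let $M_{\rm one}(K,L)$ be the least number of tokens of a generator that selects some cluster in every image with layout in $\mathcal Z_L$.

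**Theorem 2.** *If $d\ge g(L)+K$, then*
$$M_{\rm one}(K,L)=g(L).$$
*The upper bound holds in every dimension, and the lower bound needs only orthonormal centers.*

*If $d\ge g(L)+K$ and a generator has at most $g(L)-2$ tokens, then there is an image in this class, consisting of two clusters of equal area, on which attention sends every token to $(\mu_1+\mu_2)/2$ at every temperature.*

### 4.2. Selecting all centers

**Settings.** Call a layout *balanced* if $|A_k|=1/K$ and $V(A_k)\le2L/K$ for every $k$. For $K=2$, this just means equal areas and $V(z)\le L$. Let $M_{\rm all}(K,L)$ be the least number of tokens of a generator that selects every cluster in every balanced image.

**Theorem 3.** *If $L\ge1$ and $d\ge g(L)+2$, then*
$$g(L)\le M_{\rm all}(2,L)\le g(L)+1.$$

**Theorem 4.** *(a) If $\gamma\le1/3$, square pooling and diamond pooling both select every cluster in every balanced image. In particular, $M_{\rm all}(K,L)\le2g(L)$.*

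*(b) If $L\ge15\sqrt K$ and $d\ge g(L)+K$, then, even for orthonormal centers,*
$$M_{\rm all}(K,L)\ge\frac{\lfloor K/2\rfloor}{2K}\,\big(L-10\sqrt K\big)^2 .$$

For even $K$ and $L/\sqrt K\to\infty$, these hypotheses place the count between $(1/4-o(1))L^2$ and $(1/2+o(1))L^2$.

**Comparison with square pooling.** For two clusters, the square count is sharp. If $q'\le L$, switch the label at the middle of each row of a $q'\times q'$ grid. This layout is balanced, has boundary length $q'$, and ties every window. Table 1 lists the counts at the four DeiT token budgets of [1].

| $\lfloor L\rfloor$ | 3 | 5 | 7 | 9 |
|---|---|---|---|---|
| Square pooling | 16 | 36 | 64 | 100 |
| Diamond pooling | 12 | 24 | 40 | 60 |
| Witness pooling (4) | 7 | 13 | 21 | 31 |
| Lower bound for any generator | 6 | 12 | 20 | 30 |

*Table 1. Tokens for selecting both of two equal clusters, with $\gamma\le1/3$ and $d\ge32$. The entries are proved bounds in the model, not measurements.*

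### 4.3. Finite resolution and noise

**Settings.** Replace $X$ by its $N\times N$ patch averages, and add independent $\mathcal N(0,\sigma^2I/d)$ noise to each patch. We regard the result as a piecewise constant field.

**Proposition 5.** *(a) For each of the generators (3) and (4), there are $N_0$, $C$ and $\Delta>0$, depending only on $K,L,\gamma,d$, with the following property. Let $N$ be a multiple of $N_0$, and average the noisy tokens over an $N_0\times N_0$ grid before applying the generator. On each image in its class, the guaranteed selections hold with gap at least $\Delta$, with probability at least $1-C\sigma^2/N^2$.*

*(b) Suppose $d\ge g(L)+K$, $M<g(L)$, and every output of $F$ is $\Lambda$-Lipschitz in the $L^2$ norm. There is an image with layout in $\mathcal Z_L$ on which, for every $\Delta>0$, the probability of any selection with gap at least $\Delta$ is at most*
$$\frac{2M\Lambda^2\sigma^2}{dN^2\Delta^2}.$$

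### 4.4. Application to widths

For $K=2$, the space $E$ is the sphere $S^{g-1}$, and exchanging labels is the antipodal map. Theorem 1 gives odd maps from this sphere to $\mathcal Z_L$ and back. By Borsuk–Ulam, the least $m$ admitting an odd continuous map $\mathcal Z_L\to S^{m-1}$ is exactly $g(L)$. This number is the genus of $\mathcal Z_L$.

Define $\omega_p$ as the least $L$ at which the genus exceeds $p$. All these widths are then explicit:
$$\omega_p=\min\{a+b:\ a,b\in\mathbb Z_{\ge0},\ (a+1)(b+1)\ge p+1\}.$$
The sequence $0,1,2,2,3,3,4,4,4,\dots$ coincides with the ECH capacities of the polydisk $P(1,1)$, computed by Hutchings [20, Theorem 1.4].

### 4.5. Ablation of the assumptions

**Continuity.** A discontinuous rule can list the distinct values of a noiseless field using $K$ tokens. The quadratic count is the worst-case cost of continuity.

**Dimension.** For two clusters, the constant queries $e_1,\dots,e_d,-\sum_ie_i$ select both centers for every $L$. Some lower bound on $d$ is therefore necessary.

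**The length convention.** Euclidean boundary length lies between $V/\sqrt2$ and $V$, and it equals $V$ on brick walls. With a Euclidean budget $L$ and the dimension assumption of Theorem 2, the count for one center lies between $g(L)$ and $g(\sqrt2L)$. We prove the exact constant, and the advantage of diamonds, only for $V$.

## 5. Conclusion

In this model, and in sufficiently high feature dimension, boundary length fixes the number of semantic tokens. Selecting one center takes exactly $g(L)$ tokens for any number of clusters, and selecting both of two equal clusters takes at most one more. For every fixed number of balanced, nearly orthogonal clusters, window averaging is optimal up to a constant factor.

Two gaps remain: one token in Theorem 3, and a constant factor in Theorem 4, asymptotically two for even $K$. The optimal generator uses a much finer grid than a standard ViT. We make no claim about its trainability or its accuracy on natural images.

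## A. Appendix

### A.1. Brick walls

Choose $a+b=n$ with $(a+1)(b+1)=g$. Index the rows of a matrix in $E$ by pairs $(i,j)$ with $0\le i\le a$ and $0\le j\le b$. Let $t_{ij}$ be the corresponding row sum.

Divide $Q$ into horizontal strips of heights $H_j=\sum_it_{ij}$. Divide each nonempty strip into bricks of widths $t_{ij}/H_j$. A nonempty brick takes the label of the nonzero entry in its matrix row. This defines $B$.

We have $V_x\le a$ and $V_y\le b$, so the layout lies in $\mathcal Z_L$. Under a small change of the matrix, each brick of positive area keeps its label and moves continuously. The other bricks have small total area. Hence $B$ is continuous, and it clearly commutes with relabeling.

For two labels, we also write $B(w)$ for $w\in S^{g-1}$. Here brick $m$ has area $w_m^2$ and label $\operatorname{sign}w_m$, so $B(-w)=-B(w)$. The same construction works for any $a,b$ and in any rectangle.

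### A.2. Correctness of witness pooling

We complete the proof of Theorem 1. Fix $z\in\mathcal Z_L$.

**Averaging.** We first claim that
$$\frac1J\sum_jh_j\le V_x,\qquad \ell_J\le V_y,\qquad \sum_j\iota_j\le L.\tag{5}$$
Sample a line at $J$ points spaced $1/J$ apart. For almost every offset, the samples have no more label changes than the line itself. Averaging over lines and offsets, and using convexity of the norm, gives the first two inequalities.

For the third, note that $\iota_{ij}\le1-\sum_k\theta_{ijk}^2$. This is the probability that two independent uniform points of the cell have different labels. Join those points by a horizontal and a vertical segment. The probability that either segment sees a change is at most $J$ times the boundary length inside the cell. Summing over cells gives $\sum_{ij}\iota_{ij}\le JL$.

**Some weight is positive.** By (5), at most $L/\delta$ rows have $\iota_j\ge\delta$. Among the other rows, one satisfies
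$$h_j\le\frac{JV_x}{J-L/\delta}<V_x+\eta\le L-\ell_J+\eta,$$
by the choice of $J$. Take $a=\lfloor h_j+\eta\rfloor$. Then
$$h_j<a+1-\eta,\qquad a<L+2\eta-\ell_J\le n+1.$$
The term indexed by $a$ in (1) is therefore positive. Since $\ell_j\in[0,L]$ lies in some $I_b$, we obtain $\alpha_{jb}>0$.

**Some strength is positive.** Fix a band with a positive weight, and normalize its weights to probabilities $p_j$. Let $j_0$ and $j_1$ be the first and last rows in their support. Put
$$D_i=\sum_{j_0\le j<j_1}\|\theta_{i,j+1}-\theta_{ij}\|,\qquad U_i=\sum_jp_j\iota_{ij}.$$
The average of $D_i$ over columns is $\ell_{j_1}-\ell_{j_0}<1-\eta$. The average of $U_i$ is less than $\delta$. Hence some column satisfies
$$D_i+\frac{\eta}{2\delta}U_i<1-\frac\eta2 .$$
In particular, $D_i<1-\eta/2$ and $U_i<2\delta/\eta$.

Two cells of impurity at most $\eta/4$ with different dominant labels are at distance at least $1-\eta/2$. So all such cells in this column, between rows $j_0$ and $j_1$, share one dominant label $k$. If there are no such cells, take any $k$. For every row in the support,
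$$1-\theta_{ijk}\le\frac4\eta\,\iota_{ij},$$
because the right side exceeds one when $\iota_{ij}>\eta/4$. Consequently
$$\sum_jp_j(1-\theta_{ijk})\le\frac4\eta U_i<\frac{8\delta}{\eta^2}=\epsilon,$$
and $s_{bik}>0$. The denominator in (3) is thus positive.

**The words are short.** Let $a^*$ be the largest integer below $L+2\eta-\ell_J$, so $0\le a^*\le n$. Let $b^*$ be the largest band with a positive weight. Then $b^*(1-2\eta)-\eta/2<\ell_J$, and therefore
$$a^*+b^*<L+\tfrac52\eta+2n\eta<n+1.$$
Thus $a^*+b^*\le n$.

Consider any band with a positive weight, and its average row $\bar\theta_i=\sum_jp_j\theta_{ij}$. By (1), every row in the support has $h_j<a^*+1-\eta$. Convexity gives
$$\sum_{i<J}\|\bar\theta_{i+1}-\bar\theta_i\|<a^*+1-\eta\le(a^*+1)(1-2\epsilon).$$
Positive strength means $\bar\theta_{ik}>1-\epsilon$. Each change of letter in the word therefore uses more than $1-2\epsilon$ of this variation. There are at most $a^*$ changes, so the word has at most $a^*+1$ letters. Bands without a positive weight have empty words. For every $t\ge0$, it follows that
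$$r(t)\le(a^*+1)(b^*+1)\le g.\tag{6}$$

**Each token receives one label.** Raising $t$ deletes witnesses, so each word becomes a subsequence of the previous word. If $r(t)=r(t')>0$, all the words must be unchanged, and hence $c(t)=c(t')$. Each row of $\Phi$ therefore has at most one nonzero entry.

We have $r(t)\ge1$ exactly when $t$ is below the maximum strength. Together with (6), this shows that the entries of $\Phi$ sum to one. So $\Phi(z)\in E$.

**Continuity and symmetry.** The strengths depend continuously on $z$. If each changes by at most $\tau$, the retained triples change only for thresholds within $\tau$ of one of finitely many strengths. The numerators in (3) are thus continuous, and so is the positive denominator.

The weights (1) are invariant under relabeling, and the remaining steps commute with it. Finally, an absent label has strength zero by (2). This proves Theorem 1. ∎

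### A.3. From layouts to generators

The set $\mathcal D$ of admissible pairs $(z,\mu)$ is compact, and the map $(z,\mu)\mapsto X$ into $L^2$ is continuous. It is therefore a quotient map onto its compact image $\mathcal X$.

Since centers are distinct, two pairs giving the same image differ only by a relabeling and by the centers of absent clusters. By Theorem 1, neither change affects the queries (3). These queries therefore descend to a continuous map on $\mathcal X$. Tietze's theorem extends it to all of $L^2$.

Some $\Phi_{mk}$ is at least $1/g$. For this entry, $|A_k|>0$ and
$$\Delta_k(P_m)\ge(1-\gamma)/g.$$
This proves the upper bound in Theorem 2.

For two balanced clusters, exchanging the labels negates both factors in (4). So these queries also define a generator. The vector $\varphi$ is nonzero and has sum zero, so it has a positive entry and a negative entry. Since
$$\langle P_m,\mu_1-\mu_2\rangle=\varphi_m|\mu_1-\mu_2|^2,$$
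both clusters are selected. This proves the upper bound in Theorem 3. ∎

### A.4. Lower bound for one center

Write $\mathbb R^d$ as an orthogonal sum of $\mathbb R^g$, a unit direction $e$, and a remaining subspace. For $w\in S^{g-1}$, use the layout $B(w)$ and the centers
$$\mu_1=\frac{e+w}{\sqrt2},\qquad \mu_2=\frac{e-w}{\sqrt2}.$$
Place the absent centers orthonormally in the remaining subspace. The resulting image is
$$X_w(p)=\frac{e+B(w)(p)\,w}{\sqrt2}.$$
It depends continuously on $w$, and $X_{-w}=X_w$. For any generator, the functions
$$f_m(w)=\langle F_m(X_w),w\rangle$$
are therefore continuous and odd.

If $M\le g-1$, Borsuk–Ulam gives a common zero. At that zero, every token is tied between $\mu_1$ and $\mu_2$, and no cluster is selected.

If $M\le g-2$, include the odd function $\int_QB(w)$ as well. The common zero then has two clusters of equal area. The formula for attention gives $\operatorname{Att}_\lambda(F_m(X_w))=(\mu_1+\mu_2)/2$ for all $m$ and $\lambda$. This completes Theorem 2. ∎

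### A.5. Lower bounds for all centers

We use Borsuk–Ulam for products of spheres [21]. Suppose the maps $f_i:\prod_jS^{n_j}\to\mathbb R^{n_i}$ are continuous, and each $f_i$ is odd in the $i$th variable and even in the others. Then they have a common zero. Indeed, they define a section of a bundle over $\prod_j\mathbb{RP}^{n_j}$ whose top Stiefel–Whitney class $\prod_jt_j^{n_j}$ is nonzero.

**Independent pairs.** Put $p=\lfloor K/2\rfloor$. Partition $Q$ into rectangles $R_1,\dots,R_p$ of area $2/K$, with one additional rectangle of area $1/K$ if $K$ is odd. The additional rectangle is a fixed cluster.

In $R_i$, use a two-label brick family with $g_i\ge2$ bricks, parametrized by $w_i\in S^{g_i-1}$. Give its two clusters the centers
$$\mu_{i\pm}=(e_i\pm w_i)/\sqrt2,$$
using mutually orthogonal subspaces for different rectangles. Suppose these subspaces fit in $\mathbb R^d$, and every cluster always has boundary at most $2L/K$. We claim that a successful generator has
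$$M\ge\sum_ig_i.\tag{7}$$

Let $\psi_i^\pm\in\mathbb R^M$ have entries $\big(\Delta_{i\pm}(F_m(X))\big)_+$, and set
$$\phi_i=\|\psi_i^-\|_1\,\psi_i^+-\|\psi_i^+\|_1\,\psi_i^- .$$
Negating $w_i$ leaves the image unchanged and exchanges the labels $i+$ and $i-$. Hence $\phi_i$ is odd in $w_i$ and even in the other variables. Its entries sum to zero.

Apply the product theorem to the following $g_i-1$ functions for each $i$:
$$|A_{i+}|-|A_{i-}|,\qquad \sum_{m=1}^Mm^r\phi_{i,m}\quad(1\le r\le g_i-2).$$
At a common zero the image is balanced. Both clusters of each pair are then selected, by different tokens, so $\phi_i\ne0$.

The moments of $\phi_i$ of orders $0,\dots,g_i-2$ vanish. Invertibility of Vandermonde matrices forces it to have at least $g_i$ nonzero entries. A token selects at most one cluster, so the supports of the $\phi_i$ are disjoint. This proves (7).

For $K=2$, take $R_1=Q$ and $g_1=g(L)$. This completes Theorem 3.

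**Choice of rectangles.** For Theorem 4(b), let $r=\lfloor\sqrt p\rfloor$. Distribute the pairs as evenly as possible among $r$ horizontal strips, and put the additional cluster, if any, in the first strip. Choose the strip heights and rectangle widths to give the required areas.

Each strip contains between $r$ and $r+2$ pairs. Every rectangle therefore has width at most $1/r$ and height at most $(2r+5)/K$. Since $2r^2\le K\le7r^2$, both sides are at most $5/\sqrt K$.

If $R_i$ has width $u_i$ and height $v_i$, take
$$a_i=\left\lfloor\frac{L}{Kv_i}\right\rfloor-2,\qquad b_i=\left\lfloor\frac{L}{Ku_i}\right\rfloor-2.$$
Both are at least one because $L\ge15\sqrt K$. Including the sides of $R_i$, each of its clusters has boundary at most
$$(a_i+2)v_i+(b_i+2)u_i\le2L/K.$$
The additional cluster has boundary at most $20/\sqrt K\le2L/K$.

Since $u_iv_i=2/K$, the number $g_i=(a_i+1)(b_i+1)$ satisfies
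$$\frac{(L-10\sqrt K)^2}{2K}\le g_i\le\frac{L^2}{2K}.$$
The centers need at most $\sum_ig_i+p+1\le g(L)+K$ dimensions, because $L^2/4\le g(L)$. Now (7) proves Theorem 4(b). ∎

### A.6. Square and diamond windows

Write $V(A;W)$ for the boundary length of $A$ in the interior of a window $W$. We show that both kinds of window satisfy
$$V(A;W)\ge2q\min\{|A\cap W|,\ |W\setminus A|\}.\tag{8}$$
By taking complements, we may assume $\theta=|A\cap W|/|W|\le1/2$.

**Squares.** Two independent points of $W$ differ in membership of $A$ with probability $2\theta(1-\theta)$. Two independent points on one line differ with probability at most $1/2$, and with probability zero if that line has no change. Comparing the two points of $W$ one coordinate at a time gives
$$2\theta(1-\theta)\le\tfrac12\,q\,V(A;W).$$
Thus $V(A;W)\ge2\theta/q=2q|A\cap W|$.

**Diamonds.** We use the grid isoperimetric theorem [22]. In the grid graph $\{0,\dots,k\}^2$, suppose a set has at least as many vertices as $\{i+j\le r\}$. Then its $t$-neighborhood has at least as many vertices as $\{i+j\le r+t\}$.

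Let the mesh tend to zero. For a polygonal subset of the unit square of area $\theta\le1/2$, its $\ell_1$-neighborhood of radius $t$ within the square then has area at least
$$\theta+t\sqrt{2\theta}-O(t^2).$$

An affine map takes a full diamond $W$ to the unit square, and takes $\ell_\infty$-distance $t$ to $\ell_1$-distance $qt$. For polygonal $A\subset W$, its $\ell_\infty$-neighborhood within $W$ has area $|A|+tV(A;W)+o(t)$. Hence
$$V(A;W)\ge q|W|\sqrt{2\theta}\ge2q|A|.$$
Approximation by polygonal sets, in area and anisotropic perimeter [19], gives (8) for all sets of finite perimeter.

A window on the frame is a half or a quarter of a diamond. Reflecting across the frame multiplies both sides of (8) by the same factor, so (8) holds there too.

**Selection.** If cluster $k$ had no strict majority in any window, summing (8) would give
$$V(A_k)\ge2q/K>2L/K.$$
So it occupies a fraction $\theta>1/2$ of some window. Let $P$ be the average over that window, and fix $j\ne k$. Put $\beta=1-\langle\mu_k,\mu_j\rangle\ge2/3$.

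Every center $\mu_i$ satisfies $\langle\mu_i,\mu_k-\mu_j\rangle\ge-\beta$. For $i\notin\{j,k\}$, this uses $2\gamma\le2/3$. Therefore
$$\langle P,\mu_k-\mu_j\rangle\ge(2\theta-1)\beta>0.$$
This proves Theorem 4(a). ∎

### A.7. Resolution and noise

For Proposition 5(a), compactness gives a uniform noiseless gap $2\Delta>0$ for the selections in A.3. By continuity near the compact set of images, there is $\rho>0$ such that an $L^2$ perturbation smaller than $\rho$ moves each token by at most $\Delta/2$. Such a perturbation lowers each gap by at most $\Delta$.

Block averaging converges uniformly on compact subsets of $L^2$. Choose $N_0$ so that its error is below $\rho/2$ on all admissible images. The averaged noise has expected squared norm $\sigma^2N_0^2/N^2$. Markov's inequality proves (a) with $C=4N_0^2/\rho^2$.

For (b), let $\bar F(X)$ be the expectation of $F$ on the noisy patch averages of $X$. This is a continuous generator. By A.4, there is an image with only clusters 1 and 2 possibly present, and with orthonormal centers, on which every variable
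$$Y_m=\langle F_m,\mu_1-\mu_2\rangle$$
has mean zero.

As a function of the underlying standard Gaussian vector, $Y_m$ is Lipschitz with constant $\sqrt2\Lambda\sigma/(N\sqrt d)$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}Y_m\le\frac{2\Lambda^2\sigma^2}{dN^2}.$$
A selection with gap at least $\Delta$ requires $|Y_m|\ge\Delta$ for some $m$. Chebyshev's inequality and a union bound prove (b). ∎
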